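\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\xh}{\hat x}
\newcommand{\zh}{\hat z}
\newcommand{\oh}{\hat\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[Smoothness threshold of the shooting algorithm]{The smoothness threshold of the shooting algorithm for control-affine problems with a scalar state constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how smooth the data must be for the shooting algorithm of Aronna, Bonnans and Goh. We assume a first order state constraint and the strengthened generalized Legendre--Clebsch condition, and we work near a zero of the shooting function at which its derivative is injective. If the data have Lipschitz second derivatives, the algorithm, run with limiting Jacobians, converges locally quadratically. No weaker modulus of continuity guarantees even local convergence. For each such modulus, an arbitrarily small perturbation of their regulator problem keeps its convexity and its solution, but makes the iteration stall from a set of initial guesses of density one at the solution. A small change in the shooting function restores local convergence for all $C^2$ data. In the worst case, no deterministic method that sees the data along a fixed number of trajectories per iteration has a better order of convergence than the modified one.
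\end{abstract}

\maketitle

\section{Introduction}

This article concerns the numerical solution of optimal control problems with state equation
\[
\dot x_t=f_0(x_t)+u_tf_1(x_t),
\]
in which the scalar control and the state are required to satisfy
\[
u_{\min}\le u_t\le u_{\max},\qquad \Phi(x_0,x_T)=0,\qquad g(x_t)\le0 .
\]
Aronna, Bonnans and Goh \cite{ABG} reduce the optimality conditions to an overdetermined equation $\Sh(\omega)=0$ and solve it by the Gauss--Newton method. They take data of class $C^2$, assert that $\Sh'$ is Lipschitz continuous, and deduce local quadratic convergence from the injectivity of $\Sh'$ at the solution \cite[Section 3.6 and Theorem 4.5]{ABG}. We ask what smoothness the algorithm really needs.

The control on a singular arc and the costate equation on a constrained arc both contain second derivatives of the data. The usual theorems on differential equations therefore require data of class $C^{2,1}$ to define $\Sh$, of class $C^3$ to differentiate it, and of class $C^{3,1}$ to make $\Sh'$ Lipschitz. The threshold turns out to be neither $C^2$ nor $C^{3,1}$. Suppose that the state constraint is of first order, that the strengthened generalized Legendre--Clebsch condition holds, and that $\Sh'$ is injective at the solution. We prove the following.

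\begin{enumerate}
\item[(a)] For $C^{2,1}$ data the algorithm converges locally quadratically, provided that limiting Jacobians are used where $\Sh$ is not differentiable (Theorem \ref{ThConv}).
\item[(b)] For every modulus of continuity of the second derivatives that is weaker than Lipschitz, local convergence can fail. The iteration can be defined at every step and yet stay away from the solution, for a proportion of the initial guesses that tends to one as they approach the solution. We obtain this by an arbitrarily small perturbation of any $C^3$ problem in which a singular arc follows another arc, under two nondegeneracy conditions at that junction (Theorem \ref{ThStall}). The regulator problem of \cite{ABG} satisfies both (Theorem \ref{ThReg}).
\item[(c)] The failure is caused by a single kind of term in $\Sh$. Once these terms are deleted, the convergence is superlinear for $C^2$ data and of order $1+\alpha$ for $C^{2,\alpha}$ data. In the worst case this order cannot be exceeded by a deterministic method that sees the data along a fixed number of trajectories per iteration (Theorems \ref{ThConv} and \ref{ThRate}).
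\end{enumerate}
The example behind (c) also shows that \cite[Theorem 4.5]{ABG} is not valid for $C^2$ data as it is stated. The borderline class $C^{2,1}$ has a practical meaning: tabulated coefficients interpolated by cubic splines belong to it, and in general not to $C^3$.

Shooting for singular arcs goes back at least to Maurer \cite{Mau}. Its well-posedness was studied by Bonnans and Hermant \cite{BH} for state constraints and a Hamiltonian that is strongly convex in the control, and by Aronna, Bonnans and Martinon \cite{ABM} for control-affine problems without state constraints. The latter article, on which \cite{ABG} relies, assumes $C^{2,1}$ data and takes the Lipschitz continuity of the Jacobian as a consequence. We know of no earlier proof of convergence that accounts for the derivatives lost in the singular feedback, and of no example like (b).

Several of our tools have precedents. The positive results rest on the fact that the extremal flows are one derivative smoother than their vector fields, which we prove by applying Goh's transformation \cite{Goh} to finite differences. Geodesics of submanifolds show the same phenomenon; see Hartman \cite{Har50}, \cite[Chapter V]{Har64} and Lange \cite{Lan}. On constrained arcs we use a classical change of multipliers \cite{JLS}. Newton's method with H\"older derivatives and with limiting Jacobians is treated in \cite{Kel} and \cite{Qi}. The example in (b) uses the freedom to choose the derivative of a function whose modulus is weaker than Lipschitz, which is familiar from Lusin-type theorems \cite{HM}. The lower bound in (c) is an adversary argument of the standard kind \cite{BWW,NY}.

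Section \ref{SecProblem} describes the problem and the classes of data. In Section \ref{SecShooting} we recall the shooting function and study its regularity. The convergence theorem and the two negative results are in Section \ref{SecSharp}, and Section \ref{SecReg} treats the regulator problem.

\vspace{4pt}
\noindent{\bf Notations.}
States are column vectors, while costates and linear forms are row vectors. We write $x_t$ for the value at time $t$ and $x_{i,t}$ for its $i$th component. A prime denotes the derivative with respect to variables other than time, and $[X,Y]:=X'Y-Y'X$. Norms of vectors are Euclidean. For an injective matrix $J$ we set $J^\dagger:=(J^\top J)^{-1}J^\top$. A set has {\em density one} at a point if the fraction of the ball of radius $r$ around that point which it occupies tends to $1$ as $r\to0$.

\section{The problem}\label{SecProblem}

We consider, for $u\in L^\infty(0,T)$ and $x\in W^{1,\infty}(0,T;\RR^n)$, the Mayer problem
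\begin{equation}\label{P}\tag{P}
\begin{split}
&\min\ \phi(x_0,x_T),\\
&\dot x=f_0(x)+uf_1(x),\quad \Phi(x_0,x_T)=0,\quad u_{\min}\le u\le u_{\max},\quad g(x)\le0 .
\end{split}
\end{equation}
The {\em data} $f_0,f_1,g,\phi,\Phi$ are always at least of class $C^2$.

\subsection{Classes of data}

\begin{definition}[Modulus]
A {\em modulus} is a continuous, increasing, concave function $\mu$ on $[0,\infty)$ with $\mu(0)=0$. A map $F$ of class $C^m$ is {\em of class $C^{m,\mu}$} if on each compact set
\[
|D^mF(a)-D^mF(b)|\le M\mu(|a-b|)
\]
for some constant $M$. For $\mu(t)=t^\alpha$, $0<\alpha\le1$, we write $C^{m,\alpha}$. The norm $\|F\|_{2,\mu}$ is the sum of the supremum norms of $F$, $DF$, $D^2F$ and of the best constant $M$ that is valid on the whole space for $m=2$.
\end{definition}

On a compact set, every $C^2$ map is of class $C^{2,\mu}$ for some $\mu$. By concavity $\mu(t)/t$ is nonincreasing. Hence $t=O(\mu(t))$ near $0$, $\mu(Mt)\le M\mu(t)$ for $M\ge1$, and
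\begin{equation}\label{concave}
\mu(l)\min(1,t/l)\le\mu(t)\qquad\text{for all } l,t>0 .
\end{equation}
It also follows that either $C^{2,\mu}=C^{2,1}$, or
\begin{equation}\label{weak}
\mu(t)/t\to\infty\quad\text{as } t\to0 .
\end{equation}
The class $C^{1,\mu}$ is stable under products and composition. By Gronwall's Lemma applied to the variational equation, it contains the flows of $C^{1,\mu}$ vector fields.

\subsection{Bang, constrained and singular arcs}

We fix a trajectory $(\hat u,\xh)$ and times $0=\hat\tau_0<\dots<\hat\tau_N=T$ that divide it into $N$ arcs, consecutive arcs being of different types. On a {\em bang arc} ($B_-$ or $B_+$) the control equals one of its bounds. On a {\em constrained arc} ($C$) one has $g(\xh_t)=0$. Inside a {\em singular arc} ($S$) no constraint is active. The sets of indices of the last two types are denoted by $\I(C)$ and $\I(S)$. The state constraint is assumed to be of first order:
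\begin{equation}\label{order1}
g'(\xh_t)f_1(\xh_t)\ne0\quad\text{on the closed $C$ arcs.}
\end{equation}
On these arcs $\hat u=\Gamma(\xh)$, where $\Gamma:=-g'f_0/(g'f_1)$.

\section{Shooting formulation}\label{SecShooting}

\subsection{The extremal equations}

For a state-costate pair $z=(x,p)$ set
\[
X_i(z):=\big(f_i(x),-pf_i'(x)\big)\ \ (i=0,1),\qquad h_1(z):=pf_1(x),\qquad h_2(z):=p[f_1,f_0](x).
\]
Along $\dot z=X_0+uX_1$ one has $\dot h_1=h_2$, whatever the control. The {\em singular feedback} is the control that makes $\dot h_2$ vanish:
\begin{equation}\label{U}
U(z):=-\frac{h_2'X_0}{h_2'X_1}=-\frac{p\big[[f_1,f_0],f_0\big]}{p\big[[f_1,f_0],f_1\big]} .
\end{equation}
Let $w^k$ be the active bound, $\Gamma(x)$ or $U(z)$, according to the type of the $k$th arc, and let $H^k:=p(f_0+w^kf_1)$. The extremal equations are
\begin{align}
&\dot z=X_0+w^kX_1&&\text{on $B$ and $S$ arcs,}\label{eqBS}\\
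&\dot x=f_0+\Gamma f_1,\quad\dot p=-p\,(f_0+\Gamma f_1)'&&\text{on $C$ arcs.}\label{eqC}
\end{align}

\subsection{The shooting function and method}

The unknown is
\[
\omega=\big((z_0^k)_{k=1}^N,\ (\tau_k)_{k=1}^{N-1},\ \Psi,\ (\gamma_k)_{k\in\I(C)}\big).
\]
We put $\tau_0:=0$, $\tau_N:=T$, $\gamma_k:=0$ for $k\notin\I(C)$, and $\ell:=\phi+\Psi\Phi$. Let $z_1^k=(x_1^k,p_1^k)$ be the point reached from $z_0^k=(x_0^k,p_0^k)$ in time $\tau_k-\tau_{k-1}$ under the $k$th extremal equation. The shooting function of \cite[Section 3.6]{ABG}, with the costate jump indexed as in \cite[(3.39)--(3.40)]{ABG}, is
\begin{equation}\label{S}
\Sh(\omega):=\begin{pmatrix}
\Phi(x_0^1,x_1^N)\\
\big(g(x_0^k)\big)_{k\in\I(C)}\\
\big(x_1^k-x_0^{k+1}\big)_{k<N}\\
p_0^1+D_{x_0}\ell(x_0^1,x_1^N)+\gamma_1g'(x_0^1)\\
\big(p_1^k-p_0^{k+1}-\gamma_{k+1}g'(x_0^{k+1})\big)_{k<N}\\
p_1^N-D_{x_T}\ell(x_0^1,x_1^N)\\
\big(H^k(z_1^k)-H^{k+1}(z_0^{k+1})\big)_{k<N}\\
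\big(h_1(z_0^k),\,h_2(z_0^k)\big)_{k\in\I(S)}
\end{pmatrix}.
\end{equation}
We assume that the arcs of $\xh$ lift to solutions $\zh=(\xh,\hat p)$ of the extremal equations that make \eqref{S} vanish, and we call $\oh$ the corresponding value of $\omega$. We also assume that
\begin{equation}\label{LC}
\hat p\big[[f_1,f_0],f_1\big](\xh)\ne0\quad\text{on the closed $S$ arcs,}
\end{equation}
as is the case under the strengthened generalized Legendre--Clebsch condition. Conditions \eqref{order1} and \eqref{LC} are in force throughout.

The {\em modified shooting function} $\Sh_0$ is obtained from \eqref{S} by replacing $H^k=pf_0+Uh_1$ with $pf_0$ for $k\in\I(S)$. It has the same zeros as $\Sh$, because on a singular arc
\begin{equation}\label{h1end}
h_1(z_1^k)=h_1(z_0^k)+(\tau_k-\tau_{k-1})\,h_2(z_0^k).
\end{equation}

A {\em limiting Jacobian} of a map $F$ at $\omega$ is a limit of matrices $F'(\omega_i)$, where $\omega_i\to\omega$ and $F$ is differentiable at each $\omega_i$. The Gauss--Newton iteration for $F$ is
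\begin{equation}\label{GN}
\omega^{j+1}=\omega^j-J_j^\dagger F(\omega^j),\qquad J_j\ \text{a limiting Jacobian of $F$ at }\omega^j .
\end{equation}
The step is defined when $J_j$ exists and is injective. If $F$ is differentiable at $\omega^j$, the classical choice $J_j=F'(\omega^j)$ is allowed. We call \eqref{GN} the {\em shooting algorithm} when $F=\Sh$, and the {\em modified algorithm} when $F=\Sh_0$.

\subsection{Regularity of the extremal flows}

For $C^2$ data, the right-hand sides of the extremal equations on $S$ and $C$ arcs are merely continuous. Their flows are nevertheless of class $C^1$.

\begin{lemma}\label{LemS}
Let the data be of class $C^{2,\mu}$ and let $k\in\I(S)$. For initial values near $\zh_0^k$ and durations near $\hat\tau_k-\hat\tau_{k-1}$, equation \eqref{eqBS} has a unique solution $z$. Its final value is a $C^{1,\mu}$ function of the initial value and the duration. The derivative of $z_t$ with respect to $z_0$ in the direction $\delta_0$ is $\xi_t+y_tX_1(z_t)$, where
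\begin{equation}\label{lin}
\begin{split}
&\dot\xi=(X_0'+UX_1')\,\xi+y\,[X_0,X_1],\qquad \xi_0=\delta_0,\\
&h_2'(z_t)\big(\xi_t+y_tX_1(z_t)\big)=h_2'(z_0)\,\delta_0 .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
The maps $X_0,X_1,h_2$ are of class $C^{1,\mu}$, and $U$ is of class $C^{0,\mu}$. Extend the reference solution $\zh$ slightly beyond the end of the arc by Peano's Theorem. Let $z,\bar z$ be two solutions that stay uniformly close to $\zh$, and set
\[
\delta:=\bar z-z,\qquad y_t:=\int_0^t\big(U(\bar z_s)-U(z_s)\big)\dd s,\qquad \xi:=\delta-yX_1(z).
\]
Write $\langle F\rangle_t$ for the mean of $F$ over the segment $[z_t,\bar z_t]$. Subtracting the two equations, and using that $h_2$ is constant along each solution, we obtain
\begin{equation}\label{diff}
\begin{split}
&\dot\xi=\big(\langle X_0'\rangle+U(\bar z)\langle X_1'\rangle\big)(\xi+yX_1)-yX_1'(X_0+UX_1),\qquad\xi_0=\delta_0,\\
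&\langle h_2'\rangle_t\,(\xi_t+y_tX_1)=\langle h_2'\rangle_0\,\delta_0 ,
\end{split}
\end{equation}
where omitted arguments equal $z_t$. By \eqref{LC}, $\langle h_2'\rangle X_1$ is bounded away from zero. The second equation thus expresses $y_t$ as a linear function of $(\xi_t,\delta_0)$ with bounded coefficients, and Gronwall's Lemma gives $|\delta_t|\le M|\delta_0|$.

Applied with $z=\zh$, this estimate shows that any solution starting close enough to $\zh_0^k$ stays close to $\zh$. Together with Peano's Theorem, it yields existence on the whole interval, uniqueness, and Lipschitz dependence on the initial value.

Consequently, as $\delta_0\to0$, the coefficients of the linear system \eqref{diff} converge uniformly to those of \eqref{lin}. Here we use that
\[
(X_0'+UX_1')X_1-X_1'(X_0+UX_1)=[X_0,X_1].
\]
The solutions of the two systems therefore differ by $o(|\delta_0|)$, which proves the formula for the derivative.

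After elimination of $y$, the coefficients of \eqref{lin} are $C^{0,\mu}$ functions of $(z_0,z_t)$, and $z_t$ is Lipschitz in $(t,z_0)$. By Gronwall's Lemma, $\xi_t$ and $y_t$ are $C^{0,\mu}$ functions of $(t,z_0)$. So is the time derivative $(X_0+UX_1)(z_t)$.
\end{proof}

\begin{lemma}\label{LemC}
If the data are of class $C^{2,\mu}$, the flow of \eqref{eqC} is of class $C^{1,\mu}$ near each $C$ arc of $\zh$. Its derivative involves derivatives of the data of order at most two.
\end{lemma}

\begin{proof}
The field $F:=f_0+\Gamma f_1$ is of class $C^{1,\mu}$ and the equation for $p$ is linear, so solutions are unique. Differentiating the identity $g'F=0$ shows that $t\mapsto g'(x_t)$ solves the same linear equation as $p$. Set
\[
\lambda:=\frac{pf_1}{g'f_1},\qquad q:=p-\lambda g' .
\]
Then $qf_1=0$, so the term containing $\Gamma'$ drops out of the equation $\dot q=-qF'-\dot\lambda g'$. Differentiating $qf_1=0$ in time determines $\dot\lambda$, and we find
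\[
\dot x=F,\qquad\dot q=-q(f_0'+\Gamma f_1')-\dot\lambda\,g',\qquad\dot\lambda=\frac{q[f_1,f_0]}{g'f_1}.
\]
This system has a $C^{1,\mu}$ right-hand side. The maps $(x,p)\mapsto(x,q,\lambda)$ and $(x,q,\lambda)\mapsto(x,q+\lambda g'(x))$ are of class $C^{1,\mu}$ as well. None of the three contains second derivatives of the data.
\end{proof}

\begin{proposition}\label{PropS}
Let the data be of class $C^{2,\mu}$. Then $\Sh$ and $\Sh_0$ are defined near $\oh$, and the following hold.
\begin{enumerate}
\item[(i)] $\Sh_0$ is of class $C^{1,\mu}$.
\item[(ii)] $\Sh=\Sh_1+R$, where $\Sh_1$ is of class $C^{1,\mu}$. The map $R$ has one nonzero component for each junction at an end of a singular arc, namely
\begin{equation}\label{R}
\pm\big(U(z)-U(\zh)\big)\,h_1(z),
\end{equation}
where $z=z_0^k$ or $z=z_1^k$ is that end and $\zh$ is its value at $\oh$.
\item[(iii)] $\Sh$ is differentiable at $\oh$, with $\Sh'(\oh)=\Sh_1'(\oh)$, and
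\begin{equation}\label{Taylor}
\Sh(\oh+e)=\Sh'(\oh)e+O\big(|e|\mu(|e|)\big).
\end{equation}
The matrices $\Sh'(\oh)$ and $\Sh_0'(\oh)$ have the same kernel. They depend on the data only through derivatives of order at most two along $\xh$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each $z_1^k$ is a $C^{1,\mu}$ function of $\omega$. For $S$ and $C$ arcs this follows from Lemmas \ref{LemS} and \ref{LemC}, and on $B$ arcs the vector field is itself of class $C^{1,\mu}$. The components of $\Sh_0$ are $C^{1,\mu}$ functions of $\omega$ and of the $z_1^k$, whence (i).

For (ii), define $\Sh_1$ by freezing $U$ at its reference value in the Hamiltonians of \eqref{S}. Since $h_1(\zh)=0$, the term \eqref{R} is $O(|e|\mu(|e|))$, which gives \eqref{Taylor}. By \eqref{h1end}, the rows of $\Sh_1'(\oh)-\Sh_0'(\oh)$ are linear combinations of the derivatives of $h_1(z_0^k)$ and $h_2(z_0^k)$. These are rows of both matrices, so the kernels agree. The last assertion follows from \eqref{lin} and Lemma \ref{LemC}.
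\end{proof}

\begin{definition}[Regular zero]
We call $\oh$ a {\em regular zero} if $\Sh'(\oh)$ is injective.
\end{definition}

\begin{remark}
In \cite{ABG}, a qualification condition and the coercivity of a quadratic form are used to obtain this injectivity. On $C$ arcs that form contains $\Gamma''$, hence third derivatives of $g$, which our data need not have. We therefore take injectivity itself as the hypothesis, and we verify it directly in the examples.
\end{remark}

\section{Sharp condition for the convergence of the shooting algorithm}\label{SecSharp}

The main result of the article is Theorem \ref{ThStall}. It shows that the smoothness required in part (i) of the next theorem cannot be lowered.

\subsection{Sufficient smoothness}

\begin{theorem}\label{ThConv}
Let $\oh$ be a regular zero, and write $e^j:=\omega^j-\oh$. In each of the following cases there is $M$ such that, for $\omega^0$ close enough to $\oh$, the iterates are defined, converge to $\oh$ and satisfy the given estimate.
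\begin{enumerate}
\item[(i)] For data of class $C^{2,1}$, the shooting algorithm satisfies $|e^{j+1}|\le M|e^j|^2$ for every choice of limiting Jacobians.
\item[(ii)] For data of class $C^{2,\mu}$, the modified algorithm satisfies $|e^{j+1}|\le M|e^j|\,\mu(|e^j|)$. In particular it converges superlinearly for $C^2$ data.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (i) let $F:=\Sh$ and $\mu(t):=t$. Both factors in \eqref{R} are Lipschitz functions of $\omega$ that vanish at $\oh$. Hence $R$ has Lipschitz constant $O(r)$ on the ball of radius $r$ around $\oh$. By Rademacher's Theorem, limiting Jacobians exist at every point $\oh+e$ near $\oh$, and each of them satisfies
\[
J=F'(\oh)+O(\mu(|e|)).
\]
In case (ii) the same estimate holds for $F:=\Sh_0$, by Proposition \ref{PropS}(i). In both cases $F(\oh+e)=F'(\oh)e+O(|e|\mu(|e|))$, and for small $e$ the matrix $J$ is injective with $J^\dagger$ bounded. The new error is
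\[
e-J^\dagger F(\oh+e)=J^\dagger\big(Je-F(\oh+e)\big)=O\big(|e|\mu(|e|)\big).\qedhere
\]
\end{proof}

\subsection{Failure of convergence below the threshold}

Let $\oh$ be a regular zero, and suppose that a singular arc of index $k\ge2$ starts at $\tau:=\hat\tau_{k-1}$. We use the following objects:
\begin{itemize}
\item the matrix $A$ obtained from $\Sh'(\oh)$ by deleting the row of $H^{k-1}(z_1^{k-1})-H^k(z_0^k)$;
\item the derivative $\pi$ of $\omega\mapsto h_1(z_0^k)$ at $\oh$;
\item the projection $\Pi$ that extracts the component $x_0^k$ of $\omega$.
\end{itemize}
The deleted component equals
\[
\big(H^{k-1}(z_1^{k-1})-H^{k-1}(z_0^k)\big)+(w^{k-1}-U)(z_0^k)\;h_1(z_0^k).
\]
Its derivative at $\oh$ is a linear combination of those of $z_1^{k-1}-z_0^k$ and $h_1(z_0^k)$, which are rows of $A$. Thus $A$ is injective. We assume that
\begin{gather}
\xh_t\ne\xh_\tau\ \text{ for } t\ne\tau,\quad\text{and}\quad f_1(\xh_\tau),\ \dot{\xh}(\tau-),\ \dot{\xh}(\tau+)\ \text{ are nonzero},\label{H1}\\
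\Pi\,(A^\top A)^{-1}\pi^\top\ne0 .\label{H2}
\end{gather}
Condition \eqref{H2} says that the least squares problem couples the state at the junction with the switching function. It is an open condition on $\Sh'(\oh)$.

\begin{theorem}\label{ThStall}
Let the data be of class $C^3$, let $\oh$ be a regular zero, and let a singular arc start at a junction where \eqref{H1} and \eqref{H2} hold. For every modulus $\mu$ satisfying \eqref{weak} and every $\eps>0$ there is a vector field $\zeta$ with $\|\zeta\|_{2,\mu}\le\eps$ such that, for the problem with drift $f_0+\zeta$, the following hold.
\begin{enumerate}
\item[(i)] The field $\zeta$ and its first two derivatives vanish along $\xh$. Hence $\oh$ is still a regular zero, and $\Sh'(\oh)$ is unchanged.
\item[(ii)] There is an open set $\T$ of density one at $\oh$ such that, for every $\omega^0\in\T$ and every choice of limiting Jacobians, all steps of the shooting algorithm are defined and
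\[
\inf_j|\omega^j-\oh|>0,\qquad\inf_j|\Sh(\omega^j)|>0 .
\]
\end{enumerate}
\end{theorem}

The perturbation will change $U$ very little but give it a very large slope in one direction. The Gauss--Newton step then satisfies the linearized equation for the Hamiltonian by a tiny move in that direction, and leaves the error there uncorrected. We first build the profile of the perturbation.

\begin{lemma}\label{LemSpline}
Let $\mu$ satisfy \eqref{weak}, let $K$ be a positive continuous function on a bounded open interval $I$, and let $\eps>0$. There is a function $\sigma\ge0$ on $\RR$, vanishing outside $I$, such that $\|\sigma\|_{2,\mu}\le\eps$, $\sigma$ is piecewise cubic on $I$ with a locally finite set of knots, and its one-sided third derivatives satisfy $|\sigma'''|\ge K$ on $I$.
\end{lemma}

\begin{proof}
Let $B\ge0$ be the cubic B-spline with support $[0,1]$ and equally spaced knots. It is of class $C^{2,1}$, and on its four pieces $B'''$ is proportional to $1,-3,3,-1$. Normalize it so that $|B'''|\ge1$ on each piece. Fix $\eps'>0$. By \eqref{weak}, we can divide $I$ into a locally finite family of intervals $[a,a+l]$, with $l\le1$, so short that $\eps'\mu(l)/l\ge\max_{[a,a+l]}K$. Let $\sigma$ be the sum of the functions
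\[
s\mapsto\eps'\,l^2\mu(l)\,B\big((s-a)/l\big).
\]
The bound on $\sigma'''$ is immediate. The supports do not overlap and their lengths tend to zero, so the sum converges in $C^2$, with norm $O(\eps')$. By \eqref{concave}, the second derivative of each term has modulus $M\eps'\mu$, with $M$ depending only on $B$. At any two points at most two terms contribute, so $\sigma''$ has modulus $2M\eps'\mu$. It remains to take $\eps'$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThStall}]
Replacing $\mu$ by $\min(\mu(t),\sqrt t)$ preserves \eqref{weak} and strengthens the conclusion, so we assume that $\mu(t)\le\sqrt t$. We translate the state so that $\xh_\tau=0$.

\smallskip
{\em Step 1: choice of directions.}
Set $W:=(A^\top A)^{-1}$ and $\hat p:=\hat p_0^k$. By \eqref{LC} we have $\hat p\ne0$, and we fix $v\in\RR^n$ with $\hat pv\ne0$. Since $\hat pf_1(0)=0$ and $f_1(0)\neq0$, we have $n\ge2$. Choose a linear form $\theta$ on $\RR^n$ such that
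\[
\theta f_1(0)\ne0,\qquad\theta\dot{\xh}(\tau+)\ne0,\qquad\theta\,\Pi W\pi^\top\ne0,
\]
and such that $\Pi W\Pi^\top\theta^\top$ is parallel to neither $\dot{\xh}(\tau-)$ nor $\dot{\xh}(\tau+)$. This is possible because each requirement excludes only a proper subspace, by \eqref{H1}, \eqref{H2} and the invertibility of $\Pi W\Pi^\top$.

For a variation $e$ of $\omega$ we abbreviate $\theta\Pi e$ to $\theta e$, and likewise for other forms on $\RR^n$. Let
\begin{equation}\label{estar}
e_*:=\operatorname{argmin}\{|Ae|:\ \theta e=1\}.
\end{equation}
This vector is a positive multiple of $W\Pi^\top\theta^\top$. Hence $\pi e_*\neq0$, and there are linear forms $\beta,\eta$ on $\RR^n$ such that
\begin{equation}\label{forms}
\beta\dot{\xh}(\tau-)=0,\qquad\eta\dot{\xh}(\tau+)=0,\qquad\beta e_*\ne0,\qquad\eta e_*\ne0 .
\end{equation}

\smallskip
{\em Step 2: the perturbation.}
For integers $i\ge i_0$ set
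\begin{align*}
I_i&:=\{s\in\RR:\ 2^{-i-1}<|s|<2^{-i}\},\\
Q_i&:=\{x\in\RR^n:\ |x|\le i2^{-i},\ \min(|\beta x|,|\eta x|)\ge2^{-i}/i\},
\end{align*}
and let $d_i(s)$ be the distance from $s$ to the complement of $I_i$. Take a smooth function $\chi_i\ge0$, equal to $1$ near $Q_i$, whose support lies in the set where $|x|\le2i2^{-i}$ and $\min(|\beta x|,|\eta x|)\ge2^{-i}/(2i)$.

The curve $\xh$ is of class $C^2$ on each side of $\tau$. By \eqref{H1} and \eqref{forms}, its points near the origin satisfy $\min(|\beta\xh_t|,|\eta\xh_t|)=O(|\xh_t|^2)$. Thus, for large $i_0$, the supports of the $\chi_i$ do not meet $\xh$, and they lie in a closed ball that contains no other junction point.

Applying Lemma \ref{LemSpline} to the two components of $I_i$, we find $\sigma_i\ge0$, vanishing outside $I_i$, with
\begin{equation}\label{slope}
|\sigma_i'''|\ge2^i/d_i\quad\text{on } I_i,
\end{equation}
and so small that $\zeta_i(x):=\chi_i(x)\sigma_i(\theta x)\,v$ satisfies $\|\zeta_i\|_{2,\mu}\le\eps2^{-i}$. Set $\zeta:=\sum_{i\ge i_0}\zeta_i$. Each term vanishes near $\xh$ and the series converges in the norm $\|\cdot\|_{2,\mu}$. With Proposition \ref{PropS}(iii), this proves (i).

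From now on $f_0$, $U$ and $\Sh$ refer to the perturbed problem. Define the open sets
\[
T_i:=\big\{e:\ \theta e\in I_i,\ \ |e|<i2^{-i},\ \ \min(|\beta e|,|\eta e|,|\pi e|)>2^{-i}/i\big\}.
\]
We shall prove that for large $i$ the iteration maps $\oh+T_i$ into itself. Below, $e\in T_i$ and $r:=|e|$, and the constants depend on neither $i$ nor $e$.

\smallskip
{\em Step 3: the Jacobians.}
Near the point $x=\Pi e$ we have $\zeta=\sigma_i(\theta x)v$, since $x\in Q_i$ and the other profiles vanish on $I_i$. By \eqref{U}, $U$ is there a fixed $C^1$ function of $z$ and of the values of $\sigma_i,\sigma_i',\sigma_i''$ at $\theta x$. These three values are $O(\mu(r))$, by (i). In $p[[f_1,f_0],f_m]$, $m=0,1$, the only term that contains $\sigma_i''$ is $-\sigma_i''\,(pv)(\theta f_1)(\theta f_m)$. The partial derivative of $U$ with respect to $\sigma_i''$ is therefore
\[
\kappa=\frac{(pv)\,(\theta f_1)\;\theta(f_0+Uf_1)}{p\big[[f_1,f_0],f_1\big]} .
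\]
By Step 1, $\kappa$ is bounded away from zero for large $i$. Thus $U$ is piecewise $C^1$ near $z_0^k$, with one-sided derivatives $U'=\kappa\,\sigma_i'''\,\theta+O(1)$.

Now use Proposition \ref{PropS}(ii). At the other junctions $U$ is of class $C^1$, so the corresponding components of $R$ have derivative $O(r)$. It follows that $\Sh$ is piecewise $C^1$ near $\oh+e$. Its limiting Jacobians are its one or two one-sided Jacobians, and each has the form
\begin{equation}\label{J}
J=\Sh'(\oh)+O(\mu(r))+\Lambda\,\mathbf b\,\theta\Pi,\qquad\Lambda:=-\kappa\,\sigma_i'''(\theta e)\,h_1(z_0^k).
\end{equation}
Here $\mathbf b$ is the unit column vector of the row that was deleted in $A$. We have $h_1(z_0^k)=\pi e+O(r^2)$, so $|h_1(z_0^k)|\ge2^{-i}/(2i)$ for large $i$. By \eqref{slope},
\begin{equation}\label{Lambda}
1/|\Lambda|=O\big(i\,d_i(\theta e)\big)=O(i2^{-i}).
\end{equation}

\smallskip
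{\em Step 4: one iteration.}
The step $\Delta$ minimizes $|\Sh(\oh+e)+J\Delta|$. Write $\Delta=\Delta_0+(\rho/\Lambda)e_*$, with $\theta\Delta_0=0$ and $\rho\in\RR$. By \eqref{J}, the linear map $(\Delta_0,\rho)\mapsto J\Delta$ differs by $O(\mu(r)+1/|\Lambda|)$ from
\[
L(\Delta_0,\rho):=\Sh'(\oh)\Delta_0+\rho\,\mathbf b .
\]
The map $L$ is injective because $A$ is. So $J$ is injective for large $i$, and \eqref{Taylor} gives
\[
(\Delta_0,\rho)=-L^\dagger\Sh'(\oh)e+O\big(r\mu(r)+r/|\Lambda|\big).
\]
The leading term minimizes $|\Sh'(\oh)(e+\Delta_0)+\rho\mathbf b|$. In that problem $\rho$ cancels the deleted row, and $\Delta_0$ minimizes $|A(e+\Delta_0)|$ subject to $\theta\Delta_0=0$. By \eqref{estar}, its solution satisfies $e+\Delta_0=(\theta e)e_*$. Moreover $\rho=O(r)$. Using \eqref{Lambda}, $r<i2^{-i}$ and $\mu(r)\le\sqrt r$, we find that the new error $e^+:=e+\Delta$ satisfies
\begin{align}
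e^+-(\theta e)e_*&=O\big((i2^{-i})^{3/2}\big)=o(2^{-i}),\label{step1}\\
\theta e^+-\theta e=\rho/\Lambda&=O(i^22^{-i})\,d_i(\theta e).\label{step2}
\end{align}
For large $i$, \eqref{step2} shows that $\theta e^+$ lies in the same component of $I_i$ as $\theta e$. Since $2^{-i-1}<|\theta e|<2^{-i}$ and the numbers $\beta e_*,\eta e_*,\pi e_*$ are nonzero, \eqref{step1} gives the remaining inequalities in the definition of $T_i$. Hence $e^+\in T_i$ for all $i$ beyond some $i_1$.

\smallskip
{\em Step 5: conclusion.}
Let $\T:=\oh+\bigcup_{i\ge i_1}T_i$. A sequence that starts in $\oh+T_i$ remains there, so $|\theta e^j|>2^{-i-1}$ for all $j$. If $i_1$ is large, \eqref{Taylor} and the injectivity of $\Sh'(\oh)$ give $|\Sh(\oh+e)|\ge c|e|$ on $\T$, for some $c>0$. Both infima in (ii) are therefore positive.

Finally, for $a>0$ consider the cone on which $|\theta e|$, $|\beta e|$, $|\eta e|$ and $|\pi e|$ all exceed $a|e|$. On this cone the four quantities are comparable to $|e|$. So each sufficiently small $e$ in it belongs to some $T_i$ with $i\ge i_1$, unless $|\theta e|$ is a power of $2$, which happens on a null set. The four forms are nonzero, so the fraction of a ball that the cone occupies tends to $1$ as $a\to0$. Thus $\T$ has density one at $\oh$.
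\end{proof}

\begin{remark}
The failure does not come from the use of limiting Jacobians. On $\T$ the function $\Sh$ is differentiable outside countably many hyperplanes. If only classical Jacobians are admitted, a sequence that starts in $\T$ either stops on one of these hyperplanes or stalls as above.
\end{remark}

\subsection{A lower bound on the rate of convergence}

We now show that the rate in Theorem \ref{ThConv} cannot be improved by another choice of shooting function or of iteration. For $\psi\in C^2(\RR)$ with $|\psi''-1|\le\frac14$, consider on $[0,1]$ the problem
\begin{equation}\label{Ppsi}
\begin{split}
&\min\ x_{3,1}+\half x_{2,1}^2,\qquad\dot x_1=0,\quad\dot x_2=u,\quad\dot x_3=\half x_2^2+\psi(x_1),\\
&x_{2,0}=x_{3,0}=0,\qquad|u|\le1,\qquad x_2\le1 .
\end{split}
\end{equation}
Its solution is a single singular arc, on which $u=x_2=0$ and $x_1$ equals the minimizer $\hat a$ of $\psi$. Along any trajectory $x_1$ is a constant $a$. The germs of the data along the trajectory thus reveal only the germ of $\psi$ at $a$.

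Accordingly, we define a {\em method with $m$ trajectories per iteration} as a deterministic rule that produces sets $E_1,E_2,\dots$ of at most $m$ real numbers, the values of $x_1$ that it tries. The set $E_{j+1}$ may depend on $\psi$ only through its germs at the points of $E_1\cup\dots\cup E_j$.

\begin{theorem}\label{ThRate}
For every modulus $\mu$ and every $m\ge1$ there is $c>0$ with the following property. Let $\eps_0\in(0,1]$ and $\eps_{j+1}:=c\,\eps_j\,\mu(\eps_j)$. For every method with $m$ trajectories per iteration there is $\psi$ such that
\[
|\psi''-1|\le\tfrac14,\qquad|\psi''(s)-\psi''(t)|\le\mu(|s-t|),\qquad|\hat a|\le\eps_0,
\]
and $|a-\hat a|\ge\eps_j$ for all $j\ge1$ and $a\in E_j$.
\end{theorem}

\begin{proof}
Fix a smooth function $b$ with compact support in $(-1,1)$ and $b(s)=s$ on $[-\half,\half]$. Take $c$ such that $(4m+1)c\mu(1)\le\half$. We construct functions $\psi_j$ and nested intervals $V_j=[a_j-\eps_j,a_j+\eps_j]$ such that $\psi_j'(s)=s-a_j$ on $V_j$. We start from $\psi_0(s):=s^2/2$ and $a_0:=0$.

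Let $E_{j+1}$ be the set that the method produces from the germs of $\psi_j$ on $E_1\cup\dots\cup E_j$. One of the $m+1$ points $a_j+4\nu\eps_{j+1}$, $\nu=0,\dots,m$, is at distance at least $2\eps_{j+1}$ from $E_{j+1}$. Call it $a_{j+1}$ and set
\[
\psi_{j+1}(s):=\psi_j(s)-(a_{j+1}-a_j)\,\eps_j\,b\big((s-a_j)/\eps_j\big).
\]
The interval $V_{j+1}$ lies in the middle half of $V_j$, where $\psi_{j+1}'(s)=s-a_{j+1}$. Its distance from $E_{j+1}$ is at least $\eps_{j+1}$.

The second derivative of $\psi_{j+1}-\psi_j$ is $-4\nu c\,\mu(\eps_j)\,b''((s-a_j)/\eps_j)$, and it vanishes outside $V_j\setminus V_{j+1}$. These sets are disjoint. As in Lemma \ref{LemSpline}, the functions $\psi_j$ converge in $C^2$ to a function $\psi$ whose second derivative obeys the required bounds, provided that $c$ is small enough in terms of $\mu$ and $m$.

The difference $\psi-\psi_j$ is supported in $V_j$, which is at positive distance from $E_1\cup\dots\cup E_j$. By induction, the method applied to $\psi$ produces the same sets $E_j$. Finally, $\hat a=\lim a_j$ belongs to every $V_j$.
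\end{proof}

\begin{remark}\label{RemFalse}
Problem \eqref{Ppsi} satisfies the hypotheses of \cite[Theorem 4.5]{ABG}, once $f_0$ is modified far from the solution so as to be globally Lipschitz. Indeed, the endpoint constraints are qualified and, in the notation of \cite[Section 4.1]{ABG}, the transformed second variation is the coercive form
\[
\half\Big(\psi''(\hat a)\,|\Xi_0|^2+\int_0^1Y^2\,\dd t+h^2\Big).
\]
Here $U=0$. Writing $(x,p)$ for the initial values, the components of $\Sh=\Sh_0$ are
\begin{gather*}
x_2,\quad x_3,\quad p_1,\quad p_2+\Psi_1,\quad p_3+\Psi_2,\quad p_1-p_3\psi'(x_1),\\
p_2-p_3x_2-x_2,\quad p_3-1,\quad p_2,\quad-p_3x_2 .
\end{gather*}
The zero is regular. If all unknowns other than $x_1$ start at their exact values, the algorithm reduces to Newton's method for $\psi'$. This converges, since $|\psi''-1|\le\frac14$ makes each step reduce the error by a factor of at most $2/3$. For $\mu(t)=t^\alpha$ with $\alpha<1$, Theorem \ref{ThRate} provides $\psi$ for which the errors are at least $\exp(-M(1+\alpha)^j)$, for some $M$. The convergence is then not quadratic, so $C^2$ data do not suffice for \cite[Theorem 4.5]{ABG}.
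\end{remark}

\section{Application to the regulator problem}\label{SecReg}

Consider, on $[0,5]$, the problem
\begin{equation}\label{Preg}
\begin{split}
&\min\ x_{3,5}+\half x_{1,5}^2,\\
&\dot x_1=x_2,\qquad\dot x_2=u,\qquad\dot x_3=\half(x_1^2+x_2^2)+\varphi(x_1,x_2),\\
&x_0=(0,1,0)^\top,\qquad|u|\le1,\qquad g(x):=-x_2-\tfrac15\le0 .
\end{split}
\end{equation}
For $\varphi=0$ this is the example of \cite[Section 5]{ABG}, where its solution is computed. The solution is unique by strict convexity. It has the structure $B_-CS$, with $\hat\tau_1=6/5$, $\hat\tau_2=13/5$ and
\[
(\xh_1,\xh_2)=
\begin{cases}
(t-t^2/2,\ 1-t)&\text{on } B_-,\\
(18/25-t/5,\ -1/5)&\text{on } C,\\
\tfrac15\exp(\hat\tau_2-t)\,(1,-1)&\text{on } S.
\end{cases}
\]
We have $\Gamma=0$ and, for $\varphi=0$,
\[
h_1=p_2,\qquad h_2=-p_1-p_3x_2,\qquad U=x_1 .
\]
To obtain the zero $\oh$, take $\hat p=(\xh_1,0,1)$ on $S$ and integrate the costate equation backwards. Choose $\gamma_2$ so that $\hat p_2(\hat\tau_1-)=0$, and set $\Psi=-\hat p_0^1$. Conditions \eqref{order1} and \eqref{LC} hold, both expressions being equal to $-1$.

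\begin{theorem}\label{ThReg}
Let $\mu$ satisfy \eqref{weak} and let $\eps>0$. There is $\varphi\ge0$ with $\|\varphi\|_{2,\mu}\le\eps$ such that \eqref{Preg} has a strictly convex running cost, $(\hat u,\xh)$ is its unique solution, $\oh$ is a regular zero, and the shooting algorithm stalls as in Theorem \ref{ThStall}(ii). On the same problem the modified algorithm converges superlinearly from every initial guess close enough to $\oh$.
\end{theorem}

The proof occupies the rest of this section.

\subsection{Checking the hypotheses}

Let $\varphi=0$. There are $24$ unknowns and $26$ equations. We use the junction $\tau=\hat\tau_2$, so that $k=3$ and $A$ has $25$ rows. Define the linear forms
\[
\beta x:=x_2,\qquad\eta x:=x_1+x_2,\qquad\theta:=2\beta-\eta .
\]
As before, they act on a variation $e$ through its component $x_0^3$. Let $r_1,\dots,r_6$ be the derivatives at $\oh$, in the direction $e$, of the following components of $\Sh$, in this order:
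\[
h_1(z_0^3),\quad h_2(z_0^3),\quad p^3_{1,1}-x^3_{1,1},\quad p^3_{3,1}-1,\quad g(x_0^2),\quad x^2_{2,1}-x^3_{2,0}.
\]
Here the first subscript is the component and the second indicates the end of the arc. Put $d:=5-\hat\tau_2$, $E:=\exp(-d)$ and $s:=\xh_{2,5}$.

Along the second extremal equation $x_2$ is constant. Along the third, $h_2$ and $p_3$ are constant, and $x_1+x_2$ equals its own time derivative. At the final time we also have the identity
\[
x_1+x_2=-h_2-(p_1-x_1)-(p_3-1)x_2 .
\]
Linearizing these relations gives
\begin{equation}\label{rel}
\pi e=r_1,\qquad\beta e=-r_5-r_6,\qquad\eta e=-E\,(r_2+r_3+s\,r_4).
\end{equation}
By \eqref{h1end}, the row of the final condition $p^3_{2,1}=0$ equals $r_1+d\,r_2$. Let $G$ be the square matrix obtained by deleting this row from $A$. Then
\begin{equation}\label{normA}
|Ae|^2=|Ge|^2+(r_1+d\,r_2)^2 .
\end{equation}

We claim that $G$ is invertible. Let $Ge=0$, and denote the components of $e$ by $\delta x_0^k$, $\delta\tau_k$, and so on. The initial condition gives $\delta x_0^1=0$, hence $\delta x_0^2=\dot{\xh}(\hat\tau_1-)\,\delta\tau_1$. Since $g'\dot{\xh}(\hat\tau_1-)=1$, the entry condition gives $\delta\tau_1=0$. Then $\delta x_0^3=\dot{\xh}(\hat\tau_2-)\,\delta\tau_2$, so that $\eta e=-\delta\tau_2/5$, and \eqref{rel} gives $\delta\tau_2=0$. All variations of the state therefore vanish.

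Next, $r_1=r_2=r_4=0$ gives $\delta p_0^3=0$. The costate equations on the first two arcs are linear, so $\delta p_0^2=0$ and $\delta p_1^1=\delta\gamma_2\,g'$. The equation for the Hamiltonian at $\hat\tau_1$ now reads $\delta\gamma_2\,g'\dot{\xh}(\hat\tau_1-)=0$. Hence $\delta\gamma_2$, $\delta p_0^1$ and $\delta\Psi$ vanish. The claim follows, and $\oh$ is a regular zero.

We can thus use the components of $Ge$, among which are $r_1,\dots,r_6$, as coordinates. By \eqref{rel}, the vector $e_*$ of \eqref{estar} minimizes \eqref{normA} subject to
\[
-2r_5-2r_6+E\,(r_2+r_3+s\,r_4)=1 .
\]
With the Lagrange multiplier $\lambda=|Ae_*|^2>0$, the optimality conditions give
\[
r_1=-\frac d2\,r_2,\qquad r_2=\frac{\lambda E}{1+d^2/2},\qquad r_3=\lambda E,\qquad r_4=\lambda Es,\qquad r_5=r_6=-2\lambda .
\]
By \eqref{rel},
\[
\pi e_*<0,\qquad\beta e_*>0,\qquad\eta e_*<0 .
\]
The first inequality implies \eqref{H2}. The first two components of $\dot{\xh}(\tau-)$ and $\dot{\xh}(\tau+)$ are $(-\frac15,0)$ and $(-\frac15,\frac15)$, and $\xh_3$ is strictly increasing. Hence \eqref{H1} and \eqref{forms} hold, and $\theta f_1=1$, $\theta\dot{\xh}(\tau+)=\frac25$. The forms $\theta,\beta,\eta$ and the vector $v=(0,0,1)^\top$ thus meet all the requirements of Step 1 in the proof of Theorem \ref{ThStall}.

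\subsection{The perturbed problem}

In Step 2 of that proof we may choose the cutoffs independent of $x_3$. Indeed, after the translation of $\xh_\tau$ to the origin, $\beta x$ and $\eta x$ are coordinates in the $(x_1,x_2)$-plane. Let $\chi_i\ge0$ be a smooth function of these two coordinates, equal to $1$ near the set where both absolute values lie in $[2^{-i}/i,\,2i2^{-i}]$, and with compact support in the set where both lie in $(0,\,3i2^{-i})$.

Then $\chi_i=1$ near $Q_i$. The $C$ and $S$ arcs lie in the set $(\beta x)(\eta x)=0$, and the projection of the $B_-$ arc does not pass through the origin of the plane. So for large $i_0$ every $\chi_i$ vanishes near $\xh$. The map $R$ has no component at any other junction, because the singular arc is the last one. Steps 2 to 5 therefore apply unchanged, with $\zeta=\varphi v$ and
\[
\varphi=\sum_{i\ge i_0}\chi_i\,\sigma_i(\theta x)\ge0 .
\]

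For small $\eps$ the Hessian of the running cost is close to the identity, so this cost is strictly convex. Since $\varphi$ is nonnegative and vanishes along $\xh$, the pair $(\hat u,\xh)$ remains the unique solution. The assertion about the modified algorithm is Theorem \ref{ThConv}(ii). This proves Theorem \ref{ThReg}. \qed

\section{Conclusion}

Among the classes $C^{2,\mu}$, only $C^{2,1}$ guarantees that the shooting algorithm of \cite{ABG} converges locally at every regular zero, and in that class the convergence is quadratic. The extremal flows are continuously differentiable for all $C^2$ data. The obstruction is the product of the singular feedback and the switching function in the junction conditions for the Hamiltonian. Deleting it leaves the zeros unchanged and restores local convergence, at a rate that is optimal in the sense of Theorem \ref{ThRate}.

Our results concern the exact shooting function and its exact Jacobians. We have not studied the effect of time discretization or of finite differences, and we do not know whether condition \eqref{H2} can be removed from Theorem \ref{ThStall}.

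\end{document}
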